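# Length, Non-scalar Length and the Asymptotic Vapnik-Chervonenkis Dimension of Straight Line Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural risk minimization for straight line programs takes the programs of length at most $l$ and ranks them by their number $L$ of non-scalar operations. We ask how the Vapnik-Chervonenkis (VC) dimension grows along this hierarchy. For programs in $n=o(l)$ variables with $o(n+L)$ sign tests, we prove that it is asymptotic to
$$\min\{\,l\log_2 l,\ nL^2+L^3/3\,\}.$$
With arbitrarily many sign tests the formula is correct up to a factor smaller than $1.83$, and it remains asymptotically exact whenever the first term is the smaller one. In particular, $(3l\log_2 l)^{1/3}$ non-scalar operations already give asymptotically all the capacity of length $l$. As an application, every Boolean function of $n$ variables is the sign of a polynomial computed with $(1+o(1))(3\cdot2^n)^{1/3}$ multiplications and $(1+o(1))2^n/n$ operations in total. Both counts are optimal.

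**Key words:** Straight line programs, Vapnik-Chervonenkis dimension, non-scalar complexity, structural risk minimization

## 1 Introduction

Montaña, Borges, Alonso and Crespo [1] use straight line programs (slp's) as individuals in Genetic Programming. They fix a length $l$ and penalize each program according to its number $L$ of products, quotients and sign tests. The penalty calls for the VC dimension $V_L$ of the programs that respect both budgets. Their estimate disregards the length:
$$V_L\le 2(n+1)(n+L)L(2L+\log_2L+9).\tag{1}$$
We ask what $V_L$ actually is, and for how long it keeps growing with $L$.

Upper bounds were later extended to Pfaffian operators [2]. The method of Goldberg and Jerrum [3] gives $O(L^2(n+L))$. For polynomials of non-scalar complexity $L$, Castro et al. [4] give a lower bound $L^2/4-1$ and an upper bound $O((n+L)^{3+\varepsilon})$. The best lower bounds in related models use *bit extraction*: one part of a network selects a parameter, and another part reads one of its digits [5,6,7]. Koiran and Sontag [5] read the digits by iterating a quadratic map, as we do. Bartlett et al. [7] obtain the order $WU$ for piecewise linear networks with $W$ weights and $U$ units, and observe that early parameters count more than late ones. These results leave constant factors undetermined, and none treats the two budgets together.

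To reach the exact constant, a program cannot be divided into a selecting part and a reading part. In our construction almost every multiplication has three roles, and the input decides which one it plays. It can form an address, return a parameter, or extract a digit. The roles are kept apart by a small parameter, a device borrowed from approximate algorithms [8]. Almost no digit of the parameters is wasted, so a theorem of Pippenger [9] makes the same programs optimal in length.

## 2 Straight Line Programs: Definitions and Known Tools

Logarithms are to base 2. We write $[P]$ for the truth value, $0$ or $1$, of a statement $P$.

**Definition 1.** An slp over the terminals $t_1,\dots,t_n$ is a sequence of instructions, each applying one of $+,-,*,/,\operatorname{sign}$ to terminals or earlier results. Here $\operatorname{sign}(x)=[x\ge0]$. The *length* is the number of instructions, and every use of $*$, $/$ or $\operatorname{sign}$ is *non-scalar*. The last instruction is a sign test. The slp *accepts* $t\in\mathbb R^n$ if its run on $t$ makes no division by zero and ends with $1$.

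There are no real constants. Multiplication by a fixed integer is carried out by additions, which count towards the length.

**Definition 2.** A family of slp's *shatters* a finite set $X$ if every subset of $X$ is the set of points of $X$ accepted by some member. Let $V(n,l,L,S)$ be the largest size of a set shattered by the slp's of length at most $l$ with at most $L$ non-scalar operations, at most $S$ of which are sign tests. We allow $l=\infty$.

Thus $V_L=V(n,l,L,L)$, while $S=1$ describes signs of arithmetic programs.

We use two published results. The first is Warren's bound [10], in the form given in [3].

**Theorem 1.** *If $J\ge W$, then $J$ real polynomials of degree at most $D\ge1$ in $W$ variables take at most $(8\mathrm eDJ/W)^W$ sign vectors in $\{-,0,+\}^J$.*

The second is the upper bound in the main theorem of [9], written additively.

**Theorem 2.** *Any $p$ linear forms in $q$ variables with integer coefficients in $[0,2^B)$ can be computed with at most*
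$$B\min\{p,q\}+(1+o(1))\frac{H}{\log H}+O(p+q)$$
*additions, where $H=pqB$ and $o(1)$ tends to $0$ as $H\to\infty$.*

## 3 Vapnik-Chervonenkis Dimension of slp's with Two Budgets

Put
$$K=K(n,L)=nL^2+L^3/3,\qquad K^+=K+\min\{SL^2,\ \kappa L^3\},\qquad \kappa=\frac{2\sqrt2-2}{3}.$$
Note that $K^+\le(2\sqrt2-1)K<1.83K$. Our main result is the following.

**Theorem 3.** *Let $L\to\infty$ and $l/n\to\infty$, with $n\ge1$ and $1\le S\le L$ otherwise arbitrary. Then*
$$(1-o(1))\min\{l\log l,K\}\le V(n,l,L,S)\le(1+o(1))\min\{l\log l,K^+\}.\tag{2}$$
*In particular, if $S=o(n+L)$ or if $K\ge l\log l$, then*
$$V(n,l,L,S)\sim\min\{\,l\log l,\ nL^2+L^3/3\,\}.\tag{3}$$
*For unrestricted length, with absolute implied constants,*
$$K\,(1-O(L^{-1/3}))\le V(n,\infty,L,S)\le K^++O(L(n+L)\log L).\tag{4}$$

Both halves of the proof use the map $f(z)=z^2-2$ and its iterates $f^j$. It preserves $[-2,2]$, since $f(2\cos\phi)=2\cos2\phi$.

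### 3.1 Estimating the VC dimension from above

We need a version of Theorem 1 that treats the variables unequally.

**Lemma 1.** *Give $W$ variables the weights $2^{d_1},\dots,2^{d_W}$, with integers $0\le d_j\le L$. Suppose that $J\ge W$ polynomials have weighted degree at most $D$, where $D\ge\max_j2^{d_j}$. Then their number of sign vectors is at most*
$$\big(8\mathrm eD(J+WL)/W\big)^W\,2^{-\sum_jd_j}.$$

*Proof.* Choose a witness for each sign vector. Rescale the variables so that all witnesses lie in $(-2,2)^W$. Substitute $f^{d_j}(y_j)$ for the $j$-th variable, and adjoin the polynomials $f^i(y_j)$, $0\le i<d_j$. This gives at most $J+WL$ polynomials of ordinary degree at most $D$.

A point of $(-2,2)$ has two preimages under $f$. They lie in $(-2,2)$ and have opposite signs. Hence each witness has $2^{\sum d_j}$ preimages, and the adjoined polynomials distinguish them. Now apply Theorem 1. ∎

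**Proposition 1.** *Let $L\ge2$ and $\omega=L(n+L)$. On any $m$ points, the slp's with at most $L$ non-scalar operations and at most $S$ sign tests define at most $2^E$ subsets, where*
$$E=K^++O\big(\omega\log(L+m/\omega)\big).$$
*This remains true if arbitrary real constants, and multiplications by them, are free.*

*Proof.* We parameterize the programs as in [1]. After padding with unused products, there are exactly $L$ non-scalar results. The $i$-th is
$$u_i=X_iY_i,\qquad u_i=X_i/Y_i,\qquad\text{or}\qquad u_i=\operatorname{sign}(X_i),$$
where $X_i,Y_i$ are linear combinations of the $n+i$ quantities $1,t_1,\dots,t_n,u_1,\dots,u_{i-1}$. The coefficients of these combinations are the parameters.

Fix one of the at most $3^L$ sequences of operation types. Let it have $s$ sign tests, $1\le s\le S$, and $M=L-s$ products and quotients, which we call *arithmetic steps*. The number $W$ of parameters lies between $\omega/2$ and $2\omega$. Give weight $2^{j-1}$ to the parameters of the $j$-th arithmetic step, and weight $2^M$ to those of the sign tests.

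**Claim A.** *Fix an input and the outcomes of all sign tests. After $j$ arithmetic steps, the quantities $1,t_1,\dots,t_n$ and the available $u_i$ can be written over a common denominator $\Delta$. The numerators and $\Delta$ are polynomials in the parameters of weighted degree at most $j2^j$.*

*Proof.* Start with $\Delta=1$. At the next arithmetic step, $\hat X=\Delta X_i$ and $\hat Y=\Delta Y_i$ have weighted degree at most $(j+1)2^j$. For a product, multiply the denominator and the old numerators by $\Delta$, and add the numerator $\hat X\hat Y$. For a quotient, multiply them by $\hat Y$, and add the numerator $\Delta\hat X$. In both cases the degrees are at most $(j+1)2^{j+1}$. A sign test only adds the numerator $0$ or $\Delta$. ∎

For each of the $m$ inputs and each of the $2^s$ sequences of outcomes, record $\hat Y$ at every quotient, and $\hat X$ and $\Delta$ at every sign test. These are at most $2Lm2^s$ polynomials of weighted degree at most $(M+1)2^M\le L2^M$. Their signs determine all $m$ runs, because $\Delta\ne0$ until a division by zero occurs.

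Apply Lemma 1, adding constant polynomials if there are fewer than $W$. The logarithm of the number of subsets is at most
$$\sum_{j=1}^W(M-d_j+s)+O\big(\omega\log(L+m/\omega)\big).$$

In this sum, a sign test in position $i$ contributes $(n+i)s$. The $j$-th arithmetic step, if it is in position $i$, contributes $2(n+i)(L-j+1)$. Since $2(L-j+1)>s$, the sum is largest when all sign tests are placed first. With $x=s/L$, it is therefore at most
$$s\sum_{i=1}^s(n+i)+2\sum_{j=1}^{M}(n+s+j)(L-j+1)=K+\Big(x-x^2+\frac{x^3}6\Big)L^3+O(\omega).$$
On $[0,1]$ the cubic is at most $x$, and its maximum is $\kappa$, attained at $x=2-\sqrt2$. The choice of operation types adds only $O(L)$ to the logarithm. ∎

If $m$ points are shattered, then $m\le E$. This forces $m/\omega=O(L)$, and the upper bound in (4) follows.

The length gives a second bound, by Shannon's counting argument [11]. Merge instructions that have the same operation and the same ordered arguments, and mark the output. Suppose $j$ instructions remain. The $j!$ ways of naming them give different descriptions, since a renaming that preserves the description fixes every instruction, by induction on depth. For $n\le l$, the number of accepted sets is thus at most
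$$\sum_{j\le l}\frac{j\,\big(5(n+l)^2\big)^j}{j!}\le2^{\,l\log l+O(l)}.\tag{5}$$
This proves the upper bound in (2).

### 3.2 Estimating the VC dimension from below

The next lemma stores $T-2$ labels in an integer of $T+1$ binary digits.

**Lemma 2.** *Let $T\ge2$ and $\xi_0,\dots,\xi_{T-1}\in\{\pm1\}$, with $\xi_0=1$ and $\xi_1=-1$. There is an integer $A\in[0,2^{T+1})$ such that $w=A2^{-T}$ satisfies $\xi_\tau f^\tau(w)\ge2^{-T}$ for $0\le\tau<T$.*

*Proof.* Set $v_T=0$ and $v_\tau=\xi_\tau\sqrt{2+v_{\tau+1}}$. Then $v_0=2\cos\phi$ with $\pi/4<\phi<\pi/2$, and $v_\tau=2\cos2^\tau\phi$. Since $v_T=0$, the angle $2^\tau\phi$ is an odd multiple of $\pi2^{\tau-T-1}$. For $\tau<T$ the zeros of the cosine are even multiples of this number. So $2^\tau\phi$ is at distance at least $(\pi/2)2^{\tau-T}$ from them.

Round $v_0$ down to a multiple $w=2\cos\psi$ of $2^{-T}$, with $\phi\le\psi\le\pi/2$. Then $\psi-\phi\le2^{-T}/\sqrt2$. Hence $2^\tau\psi$ lies between the same two zeros as $2^\tau\phi$, at distance at least $(\pi/4)2^{\tau-T}$ from both. This gives $\xi_\tau\cdot2\cos2^\tau\psi\ge2^{\tau-T}$. ∎

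**Proposition 2.** *Let $n\ge1$, $R,k\ge3$ and $N=Rk^2$, and put*
$$Q=(n-1)N^2\Big(1-\frac1R\Big)+\frac{N^3}3\Big(1-\frac1k\Big)\Big(1-\frac1R\Big)\Big(1-\frac2R\Big).\tag{6}$$
*Some $Q$ points of $\mathbb R^n$ are shattered by slp's with one sign test and at most $N+CRk$ non-scalar operations, where $C$ is an absolute constant. For fixed $R$ and $k\to\infty$, these slp's have length at most $(1+o(1))Q/\log Q+O_R(n)$, uniformly in $n$.*

*Proof.* We first describe a recurrence with rational coefficients, and then turn it into an slp.

*Cells and queries.* There are $N$ *cells* $c=(\rho,i,j)$, ordered lexicographically, with *stage* $1\le\rho\le R$, *row* $1\le i\le k$ and *column* $1\le j\le k$. Each cell will cost one multiplication. A *source for stage $\rho$* is either the index $v\in\{2,\dots,n\}$ of a variable, or a cell of an earlier stage that is not in column $k$.

A *query* consists of:

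- a cell $c^*=(r,a,b)$ with $r<R$, and a side $\epsilon\in\{0,1\}$;
- a source $v^*$ for stage $r$, written $(r',a',b')$ if it is a cell (otherwise put $r'=a'=b'=0$);
- a stage $r''>r$, a row $a''$, and a delay $d\in\{0,\dots,k-1\}$.

The *time* of the query is
$$\tau=(r''-r-1)k^2+a''k+d.$$
As $(r'',a'',d)$ varies, $\tau$ takes each integer value in $[k,T_r)$ once, where $T_r=(R-r)k^2+k\le N$. The number of queries is
$$\sum_{r=1}^{R-1}2k^2\,\big(n-1+(r-1)k(k-1)\big)\,(R-r)k^2=Q.$$

Give the queries arbitrary labels $\pm1$. For each triple $(c^*,\epsilon,v^*)$, Lemma 2 provides a weight
$$w^\epsilon_{c^*,v^*}=2^{-T_r}A^\epsilon_{c^*,v^*}\in[0,2).$$
For $k\le\tau<T_r$, its $\tau$-th iterate has absolute value at least $2^{-N}$, and its sign is the label of the corresponding query of time $\tau$. The cells of stage $R$ get zero weights.

*The recurrence.* A query determines the following *controls*, where $c=(\rho,i,j)$:
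$$\begin{aligned}
p_c&=[(r',a')=(\rho,i)]+[(r,b,\epsilon)=(\rho,j,1)], & e_\rho&=[r<\rho],\\
q_c&=[(r',b')=(\rho,j)]+[(r,b,\epsilon)=(\rho,j,0)], & g_{\rho,i}&=[(r,a)=(\rho,i)],\\
h_{\rho,i}&=[(r'',a'')=(\rho,i)], & h'_j&=[d=j].
\end{aligned}$$
Let $\delta=2^{-40N}$, and set $z_v=[v=v^*]$ for $v\in\{2,\dots,n\}$. For a cell $c$ of stage $\rho$, define
$$z_c=(z_c^--p_c+\delta\alpha_c^0)(z_c^--q_c+\delta\alpha_c^1)-2e_\rho.\tag{7}$$
Here $\alpha^0_c=\sum_vw^0_{c,v}z_v$ and $\alpha^1_c=\sum_vw^1_{c,v}z_v$, summed over the sources for stage $\rho$. The number $z_c^-$ is the value of the preceding cell. For the first cell of stage $\rho$ it is instead the *entry* $x_\rho$, given by
$$x_1=0,\qquad x_{\rho+1}=e_\rho\,z_{(\rho,k,k)}-\delta^{-1}\sum_{i=1}^kg_{\rho,i}\sum_{j=1}^kz_{(\rho,i,j)}.\tag{8}$$
The output is $\operatorname{sign}(\Phi)$, where
$$y=\sum_{\rho,i}h_{\rho,i}\,z_{(\rho,i,k)},\qquad \Phi=\sum_{j=0}^{k-1}h'_j\,f^j(y).\tag{9}$$

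The stages before $r$ will mark the source $v^*$. Stage $r$ will return the weight $w=w^\epsilon_{c^*,v^*}$, and the later stages will iterate $f$ on it.

**Claim B.** *If every control is supplied with error at most $\delta^3$, then $|\Phi-f^\tau(w)|<2^{-N}$. In particular, the sign of $\Phi$ is the label of the query.*

*Proof.* Put $\gamma=10N\delta$ and $G=9^{2N}$. Since $9^8<2^{26}$, we have $G^4\gamma<2^{-N}$. We proceed in the order of computation. Every cell will be within $G^4\gamma$ of a *nominal value* in $[-2,2]$. So we may assume $|z_v|\le3$ for all earlier cells, and then
$$\delta|\alpha_c^0|+\delta^3\le\gamma,\qquad \delta|\alpha_c^1|+\delta^3\le\gamma.$$

Outside stage $r$, the nominal values are those given by (7) with exact controls and without the terms $\delta\alpha_c^0,\delta\alpha_c^1$. Both nominal factors will lie in $[-2,2]$. If $z_c^-$ has error at most $\eta\in[\gamma,1/10]$, then each factor has error at most $2\eta$. So $z_c$ has error at most $8\eta+4\eta^2+2\delta^3\le9\eta$. For $\rho\ne r$ all the exact $g_{\rho,i}$ vanish, and (8) increases the error by at most
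$$3\delta^3+3k^2\delta^2\le\gamma^2.\tag{10}$$
A run of stages that avoids $r$ therefore multiplies the error bound by at most $G$.

(i) *Stages before $r$.* All nominal entries are $0$. A cell with $z_c^-=0$ has nominal value $p_cq_c$, which is $1$ if $c=v^*$ and $0$ otherwise. If $v^*$ is a cell, its successor lies in the same row, because $b'<k$. That successor has nominal value $(1-1)(1-0)=0$. Thus all nominal values are $[c=v^*]$, the errors are at most $G\gamma$, and
$$|\alpha^\epsilon_{c^*}-w|\le2NG\gamma.$$

(ii) *Stage $r$.* Here the nominal values are $0$, and $|x_r|\le\gamma^2$ by (10). We show by induction that
$$|z_c|\le10\gamma^2\ \text{ outside column } b,\qquad |z_c+\delta\alpha_c^\epsilon|\le16\gamma^2\ \text{ in column } b.$$
Either inequality implies $|z_c|\le2\gamma$. Outside column $b$, both factors of (7) are then at most $3\gamma$ in absolute value, which gives the first inequality.

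Two cells of column $b$ are never consecutive, so in that column $|z_c^-|\le10\gamma^2$. One factor is within $11\gamma^2$ of $\delta\alpha^\epsilon_c$ and has absolute value at most $2\gamma$. The other is within $2\gamma$ of $-1$. The total error is at most $11\gamma^2+4\gamma^2+2\delta^3\le16\gamma^2$.

Equation (8) now selects row $a$, which gives
$$|x_{r+1}-w|\le\gamma^2+16k\gamma^2/\delta+2NG\gamma\le G^2\gamma.$$

(iii) *Stages after $r$.* The exact controls are $p_c=q_c=0$ and $e_\rho=1$. Starting from the nominal entry $w$, the nominal values are $f(w),f^2(w),\dots$, and the errors are at most $G^3\gamma$. The cell $(r'',a'',k)$ has nominal value $f^{\tau-d}(w)$. Each of the two sums in (9), and each of the $k-1$ applications of $f$, multiplies the error bound by at most $9$. Hence $|\Phi-f^\tau(w)|\le G^4\gamma$. ∎

**Claim C.** *To each query one can assign a number $t_1>0$, independent of the labels, from which a fixed slp computes all controls within $\delta^3$. This slp has length $O(N)$, uses $O(Rk)$ non-scalar operations, and has no sign test.*

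*Proof.* Write $r,a,b,\epsilon,r',a',b',r'',a'',d$ in binary, using $\nu=O(\log N)$ bits. Lemma 2 with $T=\nu+2$ gives $t_1>0$ such that the signs of $f^2(t_1),\dots,f^{\nu+1}(t_1)$ encode these bits. Compute $1=t_1/t_1$ and $1/2=1/(1+1)$. These are the only divisions in the construction.

To each $f^i(t_1)/2$, $2\le i\le\nu+1$, apply the Newton-Schulz map $\chi(u)=u(3-u^2)/2$ repeatedly. This map is odd and satisfies $u\le\chi(u)\le1$ on $[0,1]$. Moreover,
$$\chi(u)\ge\tfrac{11}8u\ \text{ on } [0,\tfrac12],\qquad \tfrac32\big(1-\chi(u)\big)\le\big(\tfrac32(1-u)\big)^2\ \text{ on }[\tfrac12,1].$$
The starting values have absolute value at least $2^{-\nu-3}$. After $O(\log N)$ iterations, the numbers $(1\pm u)/2\in[0,1]$ therefore approximate the bit and its complement within $\delta^4$. So far we have used $O(\log^2N)=O(Rk)$ operations.

The brackets in $p,q,g,h,h'$ form six families. Each family tests a fixed set of $\mu\le\log(Rk)+O(1)$ bits. A binary tree with fewer than $2^{\mu+1}$ multiplications yields all $2^\mu$ products of these bits or their complements. Finally, $e_\rho=\sum_{\rho'<\rho}\sum_ig_{\rho',i}$. Every control is a sum of at most $N$ such products, so its error is at most $N\nu\delta^4\le\delta^3$. ∎

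It remains to remove the fractional coefficients from (7), since multiplying by them would cost non-scalar operations.

**Claim D.** *The value $\Phi$ can be computed within the bounds of the proposition.*

*Proof.* Let $\lambda=2^{41N}$ and $\sigma_\rho=\lambda^{\rho-R}$ for $0\le\rho\le R$. These constants are obtained from $1/2$ with $O(R+\log N)$ multiplications. The point representing a query has first coordinate $t_1$ from Claim C, and
$$t_v=\sigma_0\,[v=v^*]\qquad(2\le v\le n).$$
Regard these variables as lying in stage $0$, and write $Z_v=t_v$ for them. For a cell of stage $\rho$, the program computes $Z_c=\sigma_\rho z_c$ in place of $z_c$.

First multiply $e_\rho$ and the brackets occurring in $p_c,q_c$ by the $\sigma_\rho$ of their stage. This takes $O(Rk)$ multiplications in all. With $Z_c^-=\sigma_\rho z_c^-$, equation (7) becomes
$$Z_c=\lambda^{R-\rho}\,(Z_c^--\sigma_\rho p_c+\sigma_\rho\delta\alpha^0_c)(Z_c^--\sigma_\rho q_c+\sigma_\rho\delta\alpha^1_c)-2\sigma_\rho e_\rho.$$
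For $\rho<R$ and either side $\epsilon$,
$$\sigma_\rho\delta\alpha_c^\epsilon=\sum_{\rho'=0}^{\rho-1}\lambda^{\rho-\rho'}\delta\,2^{-T_\rho}\sum_{v\text{ in stage }\rho'}A^\epsilon_{c,v}Z_v.\tag{11}$$
All coefficients here are integers, because $\lambda\delta2^{-T_\rho}=2^{N-T_\rho}$. So each cell costs one non-scalar operation. In terms of the $Z_c$, the expressions for $\sigma_{\rho+1}x_{\rho+1}$ and $y$ also have integer coefficients. Equations (8) and (9) thus cost $O(Rk)$ multiplications. The non-scalar total is $N+O(Rk)$.

For the length, fix $R$. There are $O_R(N)$ multiplications by powers of two, each done by $O_R(N)$ doublings. Everything except the inner sums of (11) therefore takes $O_R(N^2)$ instructions.

For each pair $\rho'<\rho<R$, the arguments of the inner sums are available before stage $\rho$ begins. Compute these $2k^2$ sums together by Theorem 2, with $B=T_\rho+1$. They have $k(k-1)$ variables, or $n-1$ variables if $\rho'=0$; empty sums are omitted. Since $T_\rho+1\le(1+2/k)(R-\rho)k^2$, the corresponding numbers $H$ add up to at most $(1+2/k)Q$.

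If $H\ge Q/\log^2Q$, then $\log H\ge(1-o(1))\log Q$. For each remaining pair, the middle term of Theorem 2 is $O(Q/\log^2Q)$. The length is therefore at most
$$(1+o(1))\,Q/\log Q+O_R(N^2+n).$$
The term $N^2$ is absorbed, because $Q=\Omega(N^3)$. ∎

The points do not depend on the labels, and every labelling is realized. Hence the points are distinct and shattered, which proves Proposition 2. ∎

*End of the proof of Theorem 3.* Given $3\le R\le L^{1/3}$, take the largest $k$ with $Rk^2+CRk\le L$. Then $k=\sqrt{L/R}-O(1)$, and (6) gives
$$K(n,L)\,\big(1-O(1/R+1/k)\big)\le Q\le K(n,L).\tag{12}$$
The choice $R=\lfloor L^{1/3}\rfloor$ proves the lower bound in (4).

For finite $l$, fix $R$ and let $L'\le L$ be the largest integer with $K(n,L')\le(1-1/R)\,l\log l$. Since $L\to\infty$ and $l/n\to\infty$, we have $L'\to\infty$. Also $K(n,L'+1)\le(1+1/L')^3K(n,L')$. Consequently
$$K(n,L')\sim\min\{K(n,L),\ (1-1/R)\,l\log l\}.$$
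Apply the construction with $L'$ in place of $L$. By Proposition 2 and (12), its length is at most $(1-1/R+o(1))\,l+O_R(n)$, which is eventually below $l$. It shatters at least $(1-O(1/R)-o(1))\min\{K,l\log l\}$ points. As $R$ is arbitrary, the lower bound in (2) follows.

Finally, $S=o(n+L)$ implies $K^+\sim K$, and $K\ge l\log l$ makes both minima in (2) equal. This gives (3). ∎

## 4 Consequences for SLP-Based Models

### 4.1 Saturation of Structural Risk Minimization

Theorem 3 describes the nested structure of [1, Section 4.1].

**Corollary 1.** *Let $l\to\infty$ and $L^*=(3l\log l)^{1/3}$.*

1. *If $n=o(l)$, then $V_L\sim l\log l$ uniformly for $L^*\le L\le l$.*
2. *If $n,S=o(L^*)$ and $L/L^*\to x>0$, then $V(n,l,L,S)\sim\min\{x^3,1\}\,l\log l$.*

So all but $O((l\log l)^{1/3})$ of the $l$ levels have asymptotically the same dimension, although the bound (1) keeps growing cubically. This is a statement about large $l$. It makes no claim about the experiments of [1], where $l\le40$.

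### 4.2 Computing Boolean Functions

Lupanov [12] proved that Boolean circuits of size $(1+o(1))2^n/n$ compute every function of $n$ variables. Turán and Vatan [13] studied the size of real arithmetic circuits that represent Boolean functions by their sign. Our construction gives the optimal length and the optimal number of multiplications in a single program.

**Corollary 2.** *Every Boolean function on $\{0,1\}^n$ equals $\operatorname{sign}(\Phi)$ for a polynomial $\Phi$ computed from $t_1,\dots,t_n,1/2$ by a program over $\{+,-,*\}$ with*
$$(1+o(1))(3\cdot2^n)^{1/3}\ \text{ multiplications}\qquad\text{and}\qquad(1+o(1))\,2^n/n\ \text{ instructions}.$$
*For almost all functions, neither leading constant can be reduced, even if the other budget is unlimited.*

*Proof.* Fix $R$. Use the construction of Proposition 2 with no variables among the sources, and with the least $k$ for which $Q\ge2^n$. Then $Q\sim2^n$ and $N^3\le(1+O(1/R)+o(1))\,3\cdot2^n$.

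Number the queries first by $r$, and then in mixed radix by their other components. Read $t_1\dots t_n$ as the binary number of a query. Its components are recovered by $O_R(1)$ comparisons, additions, subtractions and divisions with remainder on $O(n)$-bit integers. This takes a Boolean circuit of size $O_R(n^2)$, which the operations $1-u$ and $uv$ simulate exactly. Use these bits in place of those extracted in Claim C. Letting $R$ grow slowly gives both upper bounds.

For the converse, fix $\eta\in(0,1)$. Apply Proposition 1 with $m=2^n$ and $S=1$. Programs with at most $(1-\eta)(3\cdot2^n)^{1/3}$ multiplications represent at most $2^{((1-\eta)^3+o(1))2^n}$ functions. By (5), with one more terminal, programs of length at most $(1-\eta)2^n/n$ represent at most $2^{(1-\eta+o(1))2^n}$ functions. Both numbers are $o(2^{2^n})$. ∎

## 5 Conclusions and Open Questions

The VC dimension of arithmetic slp's is asymptotically the smaller of two quantities. One is $l\log l$, the number of bits needed to describe a program. The other is $\sum_i2(n+i)(L-i)\sim nL^2+L^3/3$, which counts one bit for each coefficient and each non-scalar operation that follows it. One construction attains both.

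One case remains open. Suppose that $n=O(L)$, that $K<l\log l$, and that a positive fraction of the non-scalar operations may be sign tests. Then Theorem 3 places the coefficient of $L^3$ only between $1/3$ and $(2\sqrt2-1)/3$. The loss arises because Proposition 1 charges every sign test to every parameter, including those introduced after the test. We conjecture that $1/3$ is correct in this case too.
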